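\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}

\title{A Short Proof of Cluster Recovery for a Corrected\\ Hypergraph Capacity Releasing Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local hypergraph clustering asks for a well-connected set around a seed node. Ibrahim and Gleich proposed a diffusion for this task, HG-CRD. They stated that it recovers a good cluster with relative error $O(k/\sigma)$ and motif conductance $O(k\phi)$, where $k$ is the hyperedge size, $\sigma$ measures the quality of the cluster, and $\phi$ is an input parameter. We show that this statement is false for the printed pseudocode, because two full nodes in a hyperedge block each other. We correct the push step and prove all of the stated bounds for a sweep set of the corrected diffusion, under the same assumptions. The proof uses one lemma about level cuts and one estimate of leaked mass. It also shows that no node of the cluster is missed and that the relative error is $O(1/\sigma)$.
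\end{abstract}

\section{Introduction}

A local clustering algorithm starts from a seed and looks for a cluster near it, without reading the rest of the network. Methods based on random walks~\cite{ACL} lose a square root in their conductance guarantees. Capacity releasing diffusion (CRD)~\cite{CRD} avoids this loss for clusters that are well connected internally, by spreading mass with push and relabel operations.

Many networks are better described by small patterns, called motifs, than by their edges~\cite{BGL}. The instances of a motif on $k$ nodes form a $k$-uniform hypergraph. Ibrahim and Gleich~\cite{IG} extended CRD to this setting under the name HG-CRD. Their main result, Theorem~2, says that the diffusion recovers a good cluster from any seed inside it. It rests on their Theorem~1, which says that one diffusion step either spreads all the mass or exposes a sparse cut.

Our goal is a short proof of these guarantees. They cannot be proved exactly as printed, and we depart from~\cite{IG} in two ways. First, both theorems fail for the printed push step, so we correct that step. Second, \cite{IG} uses the letter $A$ both for a sweep set and for the set of saturated nodes. The conductance bound is false for the saturated set, even on graphs. We prove the two error bounds for both sets and the conductance bound for the sweep set. Our contributions are the following.
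\begin{itemize}
\item We give a corrected push step (Section~\ref{sec:alg}) and a counterexample to the printed one (Section~\ref{sec:example}).
\item We obtain both theorems for the corrected diffusion, with perfect recall and without the factor $k$ in the error (Section~\ref{sec:analysis}).
\item We give a self-contained proof in which the same lemma finds the sparse cut and shows that the cluster fills up (Section~\ref{sec:proofs}).
\end{itemize}

\section{Related Work}

\subsection{Capacity Releasing Diffusion}
The closest earlier proofs are those of Ibrahim and Gleich~\cite{IG} and, for graphs, of Wang et al.~\cite{CRD}. Both build on the bounded-height version of push-relabel~\cite{GT} due to Henzinger, Rao and Wang~\cite{HRW}. From~\cite{HRW} we take the idea of cutting at a thin level, found by region growing~\cite{LR}, and charging the steep edges to the flow they carry. Saranurak and Wang~\cite{SW} use this method inside induced subgraphs. From~\cite{CRD} we take the outline of the recovery argument: little mass leaks, the cluster fills, and then the total mass stops doubling.

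\subsection{Flows and Diffusions on Hypergraphs}
The ingredients of our correction are known. Net flows on node--hyperedge pairs appear in~\cite{GHSW,HFD}, and the hypergraph diffusion of~\cite{CLTZ} sends mass only to the lowest nodes of a hyperedge. Hyper-flow diffusion~\cite{HFD} and its thresholded variant~\cite{TLHFD} have conductance guarantees independent of $k$. They solve a convex program under a seed-overlap assumption and do not analyze HG-CRD.

\subsection{Key differences with our contribution}
The earlier proofs grow regions twice, once for each side of the cut that might be smaller. We use one telescoping product. The proof in~\cite{IG} sorts the cut hyperedges into groups and sums one group over all higher levels. We use one inequality that holds for every cut hyperedge. Both~\cite{CRD} and~\cite{IG} bound leakage level by level, whereas we apply the smoothness assumption to single nodes. This last step uses the assumption as stated in~\cite{IG}. The version in~\cite{CRD} is weaker, and we do not reprove the graph theorem under it.

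\section{Local Cluster Quality}

Let $H=(V,\mathcal E)$ be a $k$-uniform hypergraph with $k\ge2$ and no isolated nodes. Write $\deg(v)$ for the number of hyperedges containing $v$, and put
\[
d(v)=(k-1)\deg(v),\qquad \vol(S)=\sum_{v\in S}\deg(v),\qquad \bar S=V\setminus S .
\]
Functions on nodes extend to sets by summation, so $d(S)=(k-1)\vol(S)$. For disjoint sets $S,T$, let $M(S,T)$ be the number of hyperedges that meet both, and let $\cut(S)=M(S,\bar S)$.

\textbf{Motif conductance} is defined for $\emptyset\ne S\ne V$ by
\[
\phi_M(S)=\frac{\cut(S)}{\min(\vol(S),\vol(\bar S))}.
\]
It is at most $1$.

\textbf{Internal conductance} is defined for a set $B$ that contains a hyperedge. Let $\vol_B$ and $\cut_B$ count only the hyperedges contained in $B$. The internal conductance $\psi$, written $\phi_M^{(S)}(B)$ in~\cite{IG}, is the largest number such that
\[
\cut_B(T)\ge\psi\min(\vol_B(T),\vol_B(B\setminus T))\qquad\text{for all }T\subseteq B .
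\]
It always satisfies
\begin{equation}\label{eq:psi}
k\psi\le4 .
\end{equation}
Indeed, suppose $B$ contains $q$ hyperedges. Then $\vol_B(B)=kq$, and each node contributes at most $q$. Adding nodes one at a time, we reach a cut with internal volume at least $(k-1)q/2\ge kq/4$ on both sides, and it cuts at most $q$ hyperedges.

\section{A Capacity Releasing Diffusion for Hypergraphs}

\subsection{Node and hyperedge variables}
Each node has a mass $m(v)\ge0$ and an integer level $l(v)$. It is \emph{saturated} if $m(v)\ge d(v)$, has \emph{excess} if $m(v)>d(v)$, and is \emph{full} if $m(v)=2d(v)$. Given $\phi\in(0,1]$, each call of the inner procedure sets
\[
C=1/\phi,\qquad N=\max(2,m(V)),\qquad h=\lceil 3C\ln N\rceil .
\]
The \emph{level sets} are $S_i=\{v:l(v)\ge i\}$ for $1\le i\le h$.

For $v\in e$, let $x(v,e)$ be the mass that $v$ has sent through $e$ during the current call, minus the mass it has received through $e$. If $m_0$ is the mass at the start of the call, then
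\begin{equation}\label{eq:cons}
\sum_{v\in e}x(v,e)=0,\qquad m_0(v)-m(v)=\sum_{e\ni v}x(v,e).
\end{equation}

\subsection{The algorithm}\label{sec:alg}
\textbf{The outer loop} is that of~\cite{IG}. Start with mass $d(s)$ at the seed $s$, and let $\mu_j=2^{j+1}d(s)$. In round $j=0,\dots,t$:
\begin{enumerate}
\item Double $m$, call the inner procedure, and sweep the nodes in decreasing order of level.
\item Replace $m$ by $\min(m,d)$, and stop if $m(V)\le\tau\mu_j$.
\end{enumerate}
Thus the call in round $j$ starts with $m\le2d$ and $m(V)\le\mu_j$.

\textbf{The printed inner procedure} starts with all levels zero. It keeps one counter $f(e)$ per hyperedge, also starting at zero. It repeatedly picks a lowest node $v$ with $l(v)<h$ and $m(v)\ge d(v)+k-1$. It looks for a hyperedge $e\ni v$ that has $f(e)<\min(l(v),C)$ and at least $\alpha$ nodes below $v$, where $1\le\alpha\le k-1$ is a parameter. It then sends
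\begin{equation}\label{eq:printed}
\Psi=\min\Bigl(\Bigl\lfloor\frac{m(v)-d(v)}{k-1}\Bigr\rfloor,\ \min(l(v),C)-f(e),\ \min_{u\in e\setminus\{v\}}\bigl(2d(u)-m(u)\bigr)\Bigr)
\end{equation}
from $v$ to every other node of $e$ and adds $\Psi$ to $f(e)$. If nothing is sent, $l(v)$ increases by one.

\textbf{The corrected inner procedure} starts with $l=0$ and $x=0$. A node is \emph{active} if it has excess and its level is below $h$. While there is an active node, pick an active node $v$ of lowest level and do the following.
\begin{itemize}
\item \textbf{Push.} Suppose some $e\ni v$ contains a node below $v$ and has $x(v,e)<\min(l(v),C)$. Choose any such $e$, and let $U$ be the set of its lowest nodes. Move
\[
\min\Bigl(m(v)-d(v),\ \min(l(v),C)-x(v,e),\ |U|\min_{u\in U}\bigl(2d(u)-m(u)\bigr)\Bigr)
\]
units of mass from $v$ through $e$, divided equally among $U$.
\item \textbf{Relabel.} If there is no such $e$, increase $l(v)$ by one.
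\end{itemize}
So we take $\alpha=1$ and make three changes: only the lowest nodes receive mass, the capacity applies to the sender's net flow, and amounts are not rounded. For $k=2$ this is the inner procedure of CRD.

\subsection{Motivating Example}\label{sec:example}
We show that Theorems~1 and~2 of~\cite{IG} fail for the printed procedure. Let $k=4$, and let $D\ge4$ be a power of two. Take two copies of $K_{D,D}$ and join them by one edge between left vertices. Replace each vertex $v$ by twins $v,v'$, and each edge $uv$ by the hyperedge $\{u,u',v,v'\}$. Let $B$ be the first copy. Let $s\in B$ be a left node outside the joining hyperedge.

\textbf{The cluster is good.} Suppose $T\subseteq B$ contains fractions $y$ and $z$ of the left and right nodes, with $y+z\le1$. Then $\vol_B(T)=2D^2(y+z)$. The number of left--right pairs separated by $T$ is $4D^2(y+z-2yz)\ge\vol_B(T)$. Each such pair lies in one hyperedge, and each hyperedge inside $B$ has four left--right pairs. Hence $\psi\ge1/4$. In particular, every cut of $B$ has at least $D/4$ hyperedges, while $\cut(B)=1$ and $\vol(B)=4D^2+2$. The assumptions of~\cite{IG}, restated in Section~\ref{sec:analysis}, therefore hold with $\sigma=\Omega(D/\ln D)$.

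\textbf{The diffusion jams.} The nodes $s,s'$ and the right nodes have $d=3D$. In each of the first two rounds, $s$ rises to level $1$ and pushes $\Psi=1$ on each of its $D$ hyperedges. The masses at $s$, at $s'$, and at each right node of $B$ are as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
Round & After doubling & After the inner call\\
\midrule
0 & $(6D,\,0,\,0)$ & $(3D,\,D,\,1)$\\
1 & $(6D,\,2D,\,2)$ & $(3D,\,3D,\,3)$\\
2 & $(6D,\,6D,\,6)$ & $(6D,\,6D,\,6)$\\
\bottomrule
\end{tabular}
\end{center}
From round $2$ on, twins have equal mass, and every nonzero mass is three times a power of two. So a node with excess is full, and so is its twin. The last term of~\eqref{eq:printed} is then zero, and no mass ever moves again.

The other left nodes of $B$ never receive mass, whatever $\phi,\tau,t,\alpha$ are. Their volume is at least $\vol(B)/3$, although $k/\sigma\to0$. This contradicts Theorem~2 of~\cite{IG}. In round $2$, the only set allowed by Theorem~1 of~\cite{IG} is $\{s,s'\}$. Its conductance is $1/2$ however small $\phi$ is, so that theorem fails too.

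Twins also explain why we take $\alpha=1$. For $\alpha\ge2$, fill $k-\alpha+1$ nodes that lie in exactly the same hyperedges, and leave all other nodes empty. The chosen node never has $\alpha$ nodes below it in a hyperedge, so no push is ever attempted.

\subsection{HG-CRD Analysis}\label{sec:analysis}
From here on we use the corrected procedure unless we say otherwise. The proofs are in Section~\ref{sec:proofs}.

\begin{theorem}[Corrected form of {\cite[Theorem 1]{IG}}]\label{thm:inner}
Suppose that $m\le2d$ and $m(V)\le d(V)$ at the start. Then the inner procedure terminates in one of two cases.
\begin{itemize}
\item \textbf{Case 1:} $m\le d$ everywhere.
\item \textbf{Case 2:} Some node has excess, and some level set $A$ has $\phi_M(A)\le7k\phi$. Moreover, $d\le m\le2d$ on $A$ and $m\le d$ on $\bar A$.
\end{itemize}
\end{theorem}

Now fix a target cluster $B$ with $\vol(B)\le\vol(V)/2$ and internal conductance $\psi>0$. Write $\beta=d(B)$. These are the two assumptions of~\cite{IG}, with denominators cleared.

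\begin{assumption}\label{as:1}
$\sigma_1(k-1)\cut(B)\le\psi\vol(B)$.
\end{assumption}

\begin{assumption}\label{as:2}
Every $T\subseteq B$ with $\vol(T)\le\vol(B)/2$ satisfies
\[
\sigma_2\,(\ln\beta)\,M(T,\bar B)\le\psi\,M(T,B\setminus T).
\]
\end{assumption}

Put
\[
\sigma=\min(\sigma_1,\sigma_2),\qquad \eta=\frac{\psi}{(k-1)\phi\sigma}.
\]
The setting of~\cite{IG} is $\phi=\Theta(\psi/k)$ and $\sigma\ge\Omega(1)$, with unspecified constants. In that setting $\eta=\Theta(1/\sigma)$. The condition $\eta\le1/50$ below then says that $\sigma$ exceeds a constant independent of $k$.

\begin{theorem}[Corrected form of {\cite[Theorem 2]{IG}}]\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, $\phi\le\psi/(30k)$, and $\eta\le1/50$. Run the diffusion from any $s\in B$, with $\tau=1/2$ and any $t\ge\log_2(\beta/d(s))$. Let $Z$ be the final set of saturated nodes. Let $A$ be the largest level set of the last round with $\phi_M(A)\le7k\phi$. Then $A$ exists, and
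\[
B\subseteq A\subseteq Z,\qquad \vol(Z\setminus B)\le48\eta\vol(B).
\]
In particular, for $\phi=\Theta(\psi/k)$:
\begin{itemize}
\item $\vol(A\setminus B)\le\vol(Z\setminus B)\le O(1/\sigma)\vol(B)$,
\item $\vol(B\setminus A)=\vol(B\setminus Z)=0$,
\item $\phi_M(A)\le7k\phi$.
\end{itemize}
\end{theorem}

The corresponding bounds in~\cite{IG} are $O(k/\sigma)\vol(B)$, $O(k/\sigma)\vol(B)$ and $O(k\phi)$. The pseudocode there returns the best sweep set over all rounds, whose conductance is at most that of $A$. Section~\ref{sec:saturated} shows that the third bound cannot be extended to $Z$.

\subsection{Theoretical Challenges}
A level-cut argument needs each hyperedge that drops steeply across the cut to carry mass downward. The printed push does not ensure this, since it can be blocked and can send mass uphill. Under the corrected push, a node receives mass through a hyperedge only while it is lowest there. Once it has risen above the bottom of the hyperedge, the flow it has sent stays in place. This is Lemma~\ref{lem:state}(c).

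The other difficulty is to show that no mass is discarded inside $B$ before $B$ is saturated. Theorem~\ref{thm:inner} does not give this directly, because its sparse set may lie mostly outside $B$. We therefore prove the level-cut bound inside an arbitrary set $W$, and use it with both $W=V$ and $W=B$.

\section{Discussion}

Two further facts follow from the same proofs. First, \cite{IG} measures the flow on a hyperedge per recipient. In those units our capacity would be $(k-1)\min(l(v),C)$. With that capacity, the bounds on $x$ in Lemma~\ref{lem:state} scale by $k-1$ and Lemma~\ref{lem:cut} holds unchanged. Lemma~\ref{lem:leak} and Theorem~\ref{thm:main} then hold with $(k-1)\eta$ in place of $\eta$. This accounts for the error $O(k/\sigma)$ stated in~\cite{IG}.

Second, the bound on $\vol(Z\setminus B)$ survives for the printed procedure. There a hyperedge removes at most $(k-1)C$ mass from $B$ per call, and only if a node of $B\cap S_1$ pushes on it. Such nodes remain saturated. So Lemma~\ref{lem:leak} holds with $(k-1)\eta$, and $\vol(Z\setminus B)=O(k/\sigma)\vol(B)$ whenever $\phi=\Theta(\psi/k)$ and $\mu_t=O(\beta)$.

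The two theorems make no claim about running time. We have not analyzed the running time or the empirical performance of the corrected procedure.

\section{Supplementary Material}\label{sec:proofs}

\subsection{One diffusion step}

\begin{lemma}\label{lem:state}
If $m_0\le2d$, the inner procedure terminates. At termination, for every node $v$ and every $e\ni v$:
\begin{enumerate}
\item[(a)] $0\le m(v)\le2d(v)$. If $l(v)\ge1$ then $m(v)\ge d(v)$, and if $l(v)<h$ then $m(v)\le d(v)$.
\item[(b)] $x(v,e)\le\min(l(v),C)$.
\item[(c)] If $l(v)\ge C+1$ and $e$ has a node of level at most $l(v)-2$, then $x(v,e)=C$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an infinite run the levels would eventually be constant. A highest node that pushes infinitely often would eventually receive nothing. Its recipients are lower than it, hence inactive, so each has room for at least one unit. Each of its pushes therefore uses up its excess, uses up one of its hyperedges, or moves at least one unit. This can happen only finitely often.

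A node rises only when it has excess, sends only excess, and is never filled beyond $2d(v)$. No node is active at the end. This gives (a), and the push rule enforces (b).

For (c), let $u\in e$ end at level at most $l(v)-2$. When $v$ was last relabeled, its level was at least $C$ and $u$ was below it. No push was possible, so $x(v,e)=C$. Since then $u$ has stayed below $v$, so $v$ has received nothing through $e$.
\end{proof}

Let $w=\lceil\frac12C\ln N\rceil$. If $\phi\le1/8$, then $h-2w\ge2C\ln2-2\ge C$.

\begin{lemma}[Level cut]\label{lem:cut}
Let $m_0\le 2d$, $\phi\le1/8$ and $p\in\{h,h-w\}$. Suppose that at termination $W\subseteq V$ has a node in $S_p$ and a node outside $S_{p-w}$. Then there is an $i$ with $p-w<i\le p$ such that the set $T$ of smaller volume among $W\cap S_i$ and $W\setminus S_i$ is nonempty and satisfies
\[
M(T,W\setminus T)\le7k\phi\vol(T)+k\,M(T,\bar W).
\]
\end{lemma}

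\begin{proof}
\textbf{A thin level.} For $p-w\le i\le p$, let $a_i=\vol(W\cap S_i)$ and $b_i=\vol(W\setminus S_i)$. These are positive integers with constant sum, and $a_i\le N$ by Lemma~\ref{lem:state}(a). In particular $b_p\le b_{p-w}+N-1\le Nb_{p-w}$. Let $g_i=a_{i-1}-a_i=b_i-b_{i-1}$, the volume of level $i-1$ in $W$. Then
\[
\prod_{i=p-w+1}^{p}\Bigl(1+\frac{g_i}{\min(a_i,b_i)}\Bigr)
\le\prod_{i=p-w+1}^{p}\frac{a_{i-1}}{a_i}\cdot\frac{b_i}{b_{i-1}}
=\frac{a_{p-w}}{a_p}\cdot\frac{b_p}{b_{p-w}}\le N^2 .
\]
Some factor on the left is thus at most $N^{2/w}\le\exp(4\phi)\le1+6\phi$. Fix that $i$. Then $g_i\le6\phi\vol(T)$ and $i\ge C+1$.

\textbf{The flow across it.} Let $e\subseteq W$ be cut by $S_i$, and let $n_e$ count its nodes of level $i-1$. We claim that
\begin{equation}\label{eq:edge}
\sum_{v\in e\cap S_i}x(v,e)\ge C(1-2n_e).
\end{equation}
If $e$ has a node below level $i-1$, every term equals $C$ by Lemma~\ref{lem:state}(c). Otherwise $e\setminus S_i$ consists of $n_e\ge1$ nodes, and the sum is at least $-Cn_e$ by~\eqref{eq:cons} and Lemma~\ref{lem:state}(b). This proves the claim.

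Let $F$ be the net flow from $W\cap S_i$ to $W\setminus S_i$ through hyperedges contained in $W$. Summing~\eqref{eq:edge} bounds $F$ from below. For an upper bound, note that the mass of $T$ changes by at most $2d(T)$. Also, by~\eqref{eq:cons} and Lemma~\ref{lem:state}(b), each hyperedge meeting $T$ and $\bar W$ moves a net amount of at most $(k-1)C$ into or out of $T$. Hence
\[
C\bigl(\cut_W(T)-2g_i\bigr)\le F\le2d(T)+(k-1)C\,M(T,\bar W).
\]
Dividing by $C$ gives
\[
\cut_W(T)\le(2k+10)\phi\vol(T)+(k-1)M(T,\bar W).
\]
Finally, $2k+10\le7k$ and $M(T,W\setminus T)\le\cut_W(T)+M(T,\bar W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Suppose that some node ends with excess. By Lemma~\ref{lem:state}(a), its level is $h$. Since $m(V)\le d(V)$, some other node is unsaturated and so has level $0$. Every level set is therefore nonempty and proper, and it satisfies the mass conditions by Lemma~\ref{lem:state}(a). If $\phi>1/8$, any level set will do, because $7k\phi>1$. Otherwise apply Lemma~\ref{lem:cut} with $W=V$ and $p=h$.
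\end{proof}

\subsection{Recovering the cluster}

\begin{lemma}[Leakage]\label{lem:leak}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and $s\in B$. Let $\Lambda_j$ be the net mass that leaves $B$ during the inner call of round $j$. Then
\[
\Lambda_j\le\eta\beta\qquad\text{and}\qquad\sum_{i\le j}2^{j-i}\Lambda_i\le6\eta\mu_j .
\]
In particular, $m(\bar B)\le6\eta\mu_j$ after round $j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cons} and Lemma~\ref{lem:state}(b),
\[
\Lambda_j\le\sum_{v\in B\cap S_1}C\,M(\{v\},\bar B).
\]
The sum is at most $C(k-1)\cut(B)$, which is at most $\eta\beta$ by Assumption~\ref{as:1}.

Suppose $\mu_j\le\beta/2$. Then $d(S_1)\le\mu_j\le\beta/2$, so Assumption~\ref{as:2} applies to each $\{v\}$ in the sum. Since $M(\{v\},B\setminus\{v\})\le\deg(v)$, the term for $v$ is at most $\eta\,d(v)/\ln\beta$. Thus $\Lambda_j/\mu_j\le\eta/\ln\beta$. There are at most $\log_2\beta$ such rounds, and they contribute at most $2\eta$ to $\sum_i\Lambda_i/\mu_i$. The later rounds contribute at most $\eta\beta\sum_{\mu_i>\beta/2}1/\mu_i\le4\eta$. Multiplying by $\mu_j$ gives the second bound.

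The last claim holds because $m(\bar B)$ starts at zero, and each round doubles it, adds $\Lambda_j$, and then can only discard mass.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses and~\eqref{eq:psi} give $\phi\le1/8$ and $\sigma\ge1500$. Also $\beta\ge2$. Call a round \emph{stuck} if its inner call leaves excess at some node of $B$.

\textbf{Step 1: in a stuck round, $B\subseteq S_{h-w}$.} Suppose not. A node with excess has level $h$, so Lemma~\ref{lem:cut} applies with $W=B$ and $p=h$. Let $T$ be the resulting set, and put $X=M(T,B\setminus T)\le\vol(T)$. As $\vol(T)\le\vol(B)/2$, Assumption~\ref{as:2} and~\eqref{eq:psi} give $k\,M(T,\bar B)\le X/2$. The lemma then gives $X\le14k\phi\vol(T)$. On the other hand,
\begin{align*}
\vol_B(T)&\ge\vol(T)-k\,M(T,\bar B)\ge\vol(T)/2,\\
\vol_B(B\setminus T)&\ge\vol(B)/2-(k-1)\cut(B)\ge\vol(B)/4\ge\vol(T)/2,
\end{align*}
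where the second line uses Assumption~\ref{as:1}. Therefore $X\ge\cut_B(T)\ge\psi\vol(T)/2\ge15k\phi\vol(T)$, a contradiction.

\textbf{Step 2: the last round $J$ is stuck.} Suppose no round is stuck. Then no mass is discarded in $B$, so Lemma~\ref{lem:leak} gives
\[
\beta\ge m(B)\ge(1-6\eta)\mu_J>\mu_J/2
\]
at the end. The stopping test was therefore not met, and $J=t$. But $\mu_t\ge2\beta$, a contradiction.

After a stuck round, $B$ is saturated by Step~1. The next call starts with mass $2\beta$ in $B$ and loses at most $\eta\beta<\beta$ of it, so that round is stuck too. Hence round $J$ is stuck.

\textbf{Step 3: the output.} After round $j$ we have $m(V)\le\beta+6\eta\mu_j$. This is at most $\mu_j/2$ once $\mu_j\ge4\beta$. Since $\mu_0\le2\beta$, it follows that $\mu_J<8\beta$, and so
\[
d(Z\setminus B)\le m(\bar B)\le48\eta\beta .
\]
This is the claimed volume bound. Since $48\eta<1$ and $d(\bar B)\ge\beta$, some node is unsaturated and has level $0$. Apply Lemma~\ref{lem:cut} to round $J$ with $W=V$ and $p=h-w$. It gives a level set $S_i\supseteq S_{h-w}\supseteq B$ with $\phi_M(S_i)\le7k\phi$. Thus $A$ exists, and $B\subseteq S_i\subseteq A\subseteq S_1\subseteq Z$.
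\end{proof}

\subsection{The saturated set can have large conductance}\label{sec:saturated}
This example is not used in the proofs. Take $k=2$, $D$ large, and $n=\lfloor D^{2/3}\rfloor$. Let $B$ be a clique on $D$ nodes with a pendant path of $n$ nodes. A nonempty subset of $B$ with $y\le D/2$ clique nodes has internal volume at most $yD+2n$ and internal cut at least $\max(1,yD/2)$. Together with the cut that removes the path, this shows $\psi=\Theta(1/n)$. Set $\phi=\psi/60$, so that $C=\Theta(n)$.

Join each clique node $v$ to its own new node $u_v$. Then $\beta=D^2+2n$. Give $u_v$ degree $\lfloor C\rfloor$ by joining it to nodes of a further clique of size $8\beta+1$.

Assumption~\ref{as:1} holds with $\sigma_1=\psi D$. A set $T\subseteq B$ with $\vol(T)\le\beta/2$ has $y\le2D/3$ clique nodes, so $M(T,\bar B)=y$ and $M(T,B\setminus T)\ge yD/3$. Thus Assumption~\ref{as:2} holds with $\sigma_2=\psi D/(3\ln\beta)$. Both values tend to infinity, and Theorem~\ref{thm:main} applies.

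In the last round, all of $B$ has level at least $h-w\ge C+1$. If $u_v$ has positive level, it is saturated. If it has level $0$, then Lemma~\ref{lem:state}(b) and (c) give $m(u_v)\ge C$, so it is again saturated. No node of the large clique is saturated, because the total mass is below $8\beta$. Hence $\cut(Z)=\Theta(Dn)$ and $\vol(Z)=\Theta(D^2)$. So $\phi_M(Z)=\Theta(D^{-1/3})$, while $k\phi=\Theta(D^{-2/3})$.

\begin{thebibliography}{99}
\bibitem{ACL} R.~Andersen, F.~Chung and K.~Lang. Local graph partitioning using PageRank vectors. \emph{FOCS}, 2006.
\bibitem{BGL} A.~R. Benson, D.~F. Gleich and J.~Leskovec. Higher-order organization of complex networks. \emph{Science} 353, 2016.
\bibitem{TLHFD} M.~Chaitanya, S.~Dalleiger and L.~Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.
\bibitem{CLTZ} T.-H.~H. Chan, A.~Louis, Z.~G. Tang and C.~Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. \emph{J. ACM} 65, 2018.
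\bibitem{HFD} K.~Fountoulakis, P.~Li and S.~Yang. Local hyper-flow diffusion. \emph{NeurIPS}, 2021. arXiv:2102.07945.
\bibitem{GT} A.~V. Goldberg and R.~E. Tarjan. A new approach to the maximum-flow problem. \emph{J. ACM} 35, 1988.
\bibitem{GHSW} L.~Gottesb\"uren, M.~Hamann, S.~Schlag and D.~Wagner. Advanced flow-based multilevel hypergraph partitioning. arXiv:2003.12110, 2020.
\bibitem{HRW} M.~Henzinger, S.~Rao and D.~Wang. Local flow partitioning for faster edge connectivity. \emph{SODA}, 2017. arXiv:1704.01254.
\bibitem{IG} R.~Ibrahim and D.~F. Gleich. Local hypergraph clustering using capacity releasing diffusion. arXiv:2003.04213, March 2020. All references to statements and pseudocode are to this version.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.
\bibitem{SW} T.~Saranurak and D.~Wang. Expander decomposition and pruning: faster, stronger, and simpler. \emph{SODA}, 2019. arXiv:1812.08958.
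\bibitem{CRD} D.~Wang, K.~Fountoulakis, M.~Henzinger, M.~W. Mahoney and S.~Rao. Capacity releasing diffusion for speed and locality. \emph{ICML}, 2017. arXiv:1706.05826.
\end{thebibliography}

\end{document}
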